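# Markov Decision Processes with a Constrained Stopping Time: A proof by changing one decision

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite stopped Markov decision process under the constraint $\mathbb E\tau\le\alpha$, where $\alpha\ge1$, a theorem of Horiguchi asserts that there is an optimal stationary pair whose policy and stopping time each randomize in at most one state. We give a short proof for initial distributions that are positive in every state. It selects a deterministic rule from a finite set, changes the rule in one state, and mixes the two rules. Occupation measures, linear programming theory and extreme points are not needed, and the resulting pair randomizes in either the policy or the stopping time at most, never in both. For a general initial distribution the assertion is false, because an optimal pair need not exist. We prove that the same conclusion holds, for every initial distribution, whenever an optimal pair does exist.

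**Key words:** Stopped Markov decision process, constrained stopping time, Lagrange multiplier, randomization in one state.

## 1 Introduction

Optimal stopping under a constraint on the stopping time goes back to Nachman [14] and Kennedy [11]. For stopped Markov decision processes, the constraint $\mathbb E\tau\le\alpha$ was treated with a Lagrange multiplier by Horiguchi et al. [8] and with mathematical programming by Horiguchi [7]. The main result of [7], Theorem 4.3, is the assertion recalled in the abstract. Its proof reduces general pairs to Markov and then to stationary pairs, describes the set of their occupation measures, and examines the extreme points of that set.

Two other routes to results of this kind are well known. The shorter one treats "stop" as an action, proves a two-way correspondence between policies and solutions of a linear program, and counts the positive coordinates of an optimal basic solution (cf. [1, 10, 16]). The other solves a penalized problem for each value of the multiplier and passes to the limit at a critical value (cf. Beutler and Ross [3] and Sennott [17]). For nonnegative costs on Borel spaces, Piunovskiy and Zhang [15] obtain optimal mixtures of deterministic strategies by convex analysis.

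The proof below needs neither the correspondence, nor the theory of basic solutions, nor an existence theorem for the penalized problem. It uses a telescoping sum, a maximum over a finite set and the intermediate value theorem.

The statement in [7] needs one correction. It places no restriction on the initial distribution, and in that generality the supremum may not be attained (Example 4.1). We prove that this is the only way it can fail for $\alpha\ge1$, and that it does not fail for a positive initial distribution. Thus the conclusion is obtained in every instance in which it is true.

The ingredients have classical sources. Lemma 3.1 is the usual weak duality identity. The step in Lemma 3.2 is a parametric simplex pivot (Gass and Saaty [6]), written as a policy improvement (Howard [9]). Mixing two policies that differ in one state comes from [3, 17], and such neighbouring policies are also central in [5, 12, 13]. Proper rules are as in Bertsekas and Tsitsiklis [2]. To our knowledge, what is new is the reduction of the theorem to one finite choice, together with the treatment of general initial distributions. No result of these works is assumed.

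We now fix the notation, following [7]. The state space $S=\{1,\dots,N\}$ and the action space $A=\{1,\dots,K\}$ are finite, and the initial state $X_1$ has distribution $\beta$. Stopping in state $i$ yields $r(i)$. Continuing with action $a$ yields $c(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. Both $r$ and $c$ may have either sign.

A policy $\pi$ draws the action $\Delta_t$ from a distribution depending on the history $H_t=(X_1,\Delta_1,\dots,X_t)$. Let $U$ be uniform on $[0,1]$ and independent of the trajectory. A randomized stopping time is a random variable $\tau\in\{1,2,\dots,\infty\}$ such that each event $\{\tau=t\}$ is determined by $(H_t,U)$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation under the pair $(\pi,\tau)$ being considered. The problem is

$$\textbf{COP}:\quad\text{Maximize } J(\pi,\tau):=\mathbb E\Big[\sum_{t=1}^{\tau-1}c(X_t,\Delta_t)+r(X_\tau)\Big]\quad\text{subject to }\ \mathbb E\tau\le\alpha .$$

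No pair is feasible when $\alpha<1$, so we assume $\alpha\ge1$ throughout.

A policy is stationary if the distribution of its action depends only on the current state. The stationary stopping time given by $\delta:S\to[0,1]$ stops with probability $\delta(X_t)$ at each time $t$ that it reaches. It can be realized as $\min\{t:U\ge\prod_{n\le t}(1-\delta(X_n))\}$. Let $\Pi'_S$ be the set of stationary policies that are deterministic except in at most one state, where two actions are used. Let $\mathcal S'_S$ be the set of stationary stopping times with $\delta(i)\in\{0,1\}$ for all but at most one $i$.

Section 2 combines a stationary policy and a stationary stopping time into a single rule. Section 3 gives an optimality criterion and makes the finite choice. Section 4 contains the theorem and two examples.

## 2 Preliminaries

Regard "stop" as an additional *decision* $0$, with $c(i,0):=r(i)$ and $p_{ij}(0):=0$. The decision taken at time $t\le\tau$ is $Z_t:=\Delta_t$ if $t<\tau$, and $Z_t:=0$ if $t=\tau$. For $\mathbb E\tau<\infty$ we then have

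$$J(\pi,\tau)=\mathbb E\sum_{t=1}^{\tau}c(X_t,Z_t).\tag{2.1}$$

A pair *visits* $i$ if $\mathbb P(\tau\ge t,X_t=i)>0$ for some $t$. It *uses* $(i,a)$ if $\mathbb P(\tau\ge t,X_t=i,Z_t=a)>0$ for some $t$.

**Definition 2.1.** A *rule* $w$ assigns to each state $i$ a distribution $w(\cdot|i)$ on $A\cup\{0\}$. A deterministic rule is written as a map $d:S\to A\cup\{0\}$. Two deterministic rules are *neighbours* if they differ in exactly one state. A rule is *simple* if it is deterministic or a convex combination of two neighbours.

We identify $w$ with the stationary pair that has stopping probabilities $\delta(i)=w(0|i)$ and action probabilities $w(a|i)/(1-\delta(i))$, taking action $1$ where $\delta(i)=1$. Under this pair each decision is drawn from $w(\cdot|X_t)$. A simple rule gives a pair in $\Pi'_S\times\mathcal S'_S$. Moreover, its policy is deterministic if one of the two mixed decisions is $0$, and otherwise its $\delta$ takes only the values $0$ and $1$.

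Let $P_w$ be the matrix with entries $\sum_a w(a|i)p_{ij}(a)$, and let $\mathbf 1$ be the column vector of ones. Since $\mathbb P(\tau>n)=\beta P_w^n\mathbf 1$, the expected stopping time of $w$ is

$$T(w):=\sum_{n\ge0}\beta P_w^n\mathbf 1\in[1,\infty].\tag{2.2}$$

A *stopping path* of $w$ is a finite sequence of states that follows positive entries of $P_w$ and ends at a state $j$ with $w(0|j)>0$. Let $C(w)$ be the set of states at which no stopping path starts. Once in $C(w)$, the process neither leaves nor stops. Hence

$$T(w)=\infty\quad\text{if $w$ visits a state of } C(w).\tag{2.3}$$

We call $w$ *proper* if $C(w)=\emptyset$. In that case every row sum of $P_w^N$ is less than $1$, so $(I-P_w)^{-1}=\sum_{n\ge0}P_w^n$. We then put $h_w:=(I-P_w)^{-1}\mathbf 1$, the vector of expected stopping times from the individual states.

**Lemma 2.1.** *Let $d,e$ be rules with $d$ proper and $T(d)\le\alpha<T(e)\le\infty$. Then $w_\theta:=(1-\theta)d+\theta e$ satisfies $T(w_\theta)=\alpha$ for some $\theta\in[0,1)$.*

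*Proof.* For $\theta<1$, every stopping path of $d$ is one of $w_\theta$. So $w_\theta$ is proper, and $T(w_\theta)=\beta(I-P_{w_\theta})^{-1}\mathbf 1$ is continuous on $[0,1)$. Some partial sum of the series (2.2) for $w_\theta$ exceeds $\alpha$ at $\theta=1$. Being a polynomial in $\theta$, it also exceeds $\alpha$ at some $\theta<1$. The intermediate value theorem now applies. ∎

## 3 Certificates and neighbouring rules

For $\lambda\in\mathbb R$ and a column vector $u\in\mathbb R^N$, define the *slack* of decision $a\in A\cup\{0\}$ in state $i$ by

$$s(i,a):=\lambda+u(i)-\sum_j p_{ij}(a)u(j)-c(i,a).\tag{3.1}$$

**Lemma 3.1.** *Every pair with $\mathbb E\tau<\infty$ satisfies*

$$J(\pi,\tau)=\beta u+\lambda\,\mathbb E\tau-\mathbb E\sum_{t=1}^{\tau}s(X_t,Z_t).\tag{3.2}$$

*Proof.* The event $\{\tau>t\}$ is determined by $(H_t,U)$, and $p_{ij}(0)=0$. Therefore

$$\mathbb E\Big[1_{\{\tau\ge t\}}\sum_jp_{X_tj}(Z_t)u(j)\Big]=\mathbb E\big[1_{\{\tau\ge t+1\}}u(X_{t+1})\big].$$

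Evaluate (3.1) at $(X_t,Z_t)$, sum over $t\le\tau$ and take expectations. All series converge absolutely because $\mathbb E\tau<\infty$. The terms containing $u$ telescope to $\mathbb Eu(X_1)=\beta u$, and (2.1) gives (3.2). ∎

**Definition 3.1.** We call $(\lambda,u)$ a *certificate* if $\lambda\ge0$ and all slacks are nonnegative. A rule $w$ is *tight* for it if $s(i,a)=0$ whenever $w(a|i)>0$. A rule $d$ is *good* if it is deterministic and proper and $T(d)\le\alpha$.

**Corollary 3.1.** *Let $d$ be good and tight for a certificate $(\lambda,u)$. If $\lambda=0$, or if $d$ has a tight neighbour $e$ with $T(e)>\alpha$, then some simple rule is optimal.*

*Proof.* By (3.2), every feasible pair has $J\le\beta u+\lambda\alpha$, and a feasible tight rule $w$ has $J=\beta u+\lambda T(w)$. If $\lambda=0$, then $d$ attains the bound. Otherwise the bound is attained by the mixture of $d$ and $e$ given by Lemma 2.1. ∎

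The next lemma is the main step.

**Lemma 3.2.** *There are a certificate $(\lambda,u)$ and a good tight rule $d$ such that either $\lambda=0$, or $d$ has a tight neighbour $e$ that is not good.*

*Proof.* The rule that stops in every state is good. It is tight for $(\lambda,r-\lambda\mathbf 1)$, which is a certificate for large $\lambda$. Hence, among the finitely many good rules that are tight for some certificate, we can choose one, $d$, that maximizes $\sum_ih_d(i)$. Let $(\lambda,u)$ be a certificate for which $d$ is tight, and put

$$g(i,a):=1+\sum_jp_{ij}(a)h_d(j)-h_d(i).$$

Then $g(i,d(i))=0$ for all $i$. Replacing $(\lambda,u)$ by $(\lambda-x,\,u+xh_d)$ changes $s$ into $s-xg$, so the slacks of $d$ remain zero. Make this replacement with the largest $x\in[0,\lambda]$ for which $s-xg\ge0$. For the new certificate, either $\lambda=0$, or some $(k,b)$ has $s(k,b)=0$ and $g(k,b)>0$.

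In the second case $b\ne d(k)$. Let $e$ be the neighbour of $d$ with $e(k)=b$, which is tight. Writing $\mathbf 1_k$ for the $k$-th unit vector, we have $\mathbf 1-(I-P_e)h_d=g(k,b)\mathbf 1_k$. If $e$ were good, multiplication by $(I-P_e)^{-1}$ would give

$$h_e-h_d=g(k,b)\sum_{n\ge0}P_e^n\mathbf 1_k\ \ge\ g(k,b)\mathbf 1_k,$$

contrary to the choice of $d$. ∎

## 4 Optimal pair

**Theorem 4.1.** *Let $\alpha\ge1$, and assume one of the following:*

(i) *$\beta(i)>0$ for all $i\in S$;*

(ii) *$\beta$ is arbitrary and **COP** has at least one optimal pair.*

*Then some simple rule is optimal for **COP**. In particular, there is an optimal pair in $\Pi'_S\times\mathcal S'_S$, and at most one of its two components is randomized.*

*Proof under* (i). Apply Lemma 3.2. By Corollary 3.1 we are done unless $\lambda>0$ and $T(e)\le\alpha$. Since $e$ is not good, the remaining case is

$$\lambda>0,\qquad T(e)\le\alpha,\qquad C(e)\ne\emptyset.\tag{4.1}$$

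Under (i) every state is visited, so (4.1) contradicts (2.3). ∎

*Proof under* (ii). Let $(\pi^*,\tau^*)$ be optimal, with value $J^*$. Delete the states that it does not visit. In each remaining state, delete the actions that it does not use there, but keep the decision $0$. The remaining states carry $\beta$, and the remaining actions lead only to remaining states. Sections 2 and 3 apply unchanged when the available actions depend on the state. The pair $(\pi^*,\tau^*)$ stays in the reduced model until it stops. So an optimal simple rule of that model, extended by $0$ on the deleted states, is optimal in the original model.

Apply Lemma 3.2 in the reduced model. As before, only case (4.1) remains. We shall find two other neighbours to which Corollary 3.1 applies.

The optimal pair visits $C(e)$. Hence there is a sequence $i_1,a_1,\dots,a_{m-1},i_m$ with $\beta(i_1)>0$ and $i_m\in C(e)$, such that for $l<m$ the optimal pair uses $(i_l,a_l)$ and $p_{i_li_{l+1}}(a_l)>0$. Take a shortest one, so that its states are distinct and only $i_m$ lies in $C(e)$. Define a deterministic rule $f$ by $f(i_l)=a_l$ for $l<m$, and $f=e$ elsewhere. For $0<\varepsilon\le1$, the rule $f_\varepsilon:=(1-\varepsilon)e+\varepsilon f$ visits $C(e)$ and agrees with $e$ on that set. Thus $T(f_\varepsilon)=\infty$, and in particular $T(f)=\infty$.

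We first show that $f$ is tight. Lemma 2.1 gives a mixture of $d$ and $f_\varepsilon$ with expected stopping time $\alpha$. Since $d$ and $e$ are tight, the mean slack of this mixture in each state is at most $\varepsilon\max s$. By (3.2),

$$J^*\ge\beta u+\lambda\alpha-\varepsilon\alpha\max s .$$

Letting $\varepsilon\to0$ gives $J^*\ge\beta u+\lambda\alpha$. Now (3.2), applied to the optimal pair, shows that every $(i,a)$ it uses has zero slack. So $f$ is tight.

Among the good rules that are tight for $(\lambda,u)$, let $d'$ agree with $f$ in as many states as possible. Since $T(d')\ne T(f)$, the rule $d'$ visits some state $k$ with $d'(k)\ne f(k)$. Let $e'$ be the neighbour of $d'$ with $e'(k)=f(k)$. It is tight, and by the choice of $d'$ it is not good.

Suppose that $T(e')\le\alpha$. The rules $d'$ and $e'$ act alike until $k$ is reached, so $e'$ visits $k$. By (2.3), $e'$ has a stopping path from $k$. Every stopping path of $d'$ either avoids $k$, and is then a stopping path of $e'$, or can be followed by $e'$ as far as $k$. Hence $e'$ is proper, and therefore good, a contradiction. Thus $T(e')>\alpha$, and Corollary 3.1 applies to $d'$ and $e'$. ∎

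**Remark 4.1.** Condition (i) served only to exclude (4.1). Each of the following conditions does the same, and so gives an optimal simple rule for every $\beta$.

- $c(i,a)\le0$ for all $i\in S$ and $a\in A$. Indeed, at a state $i$ maximizing $u$ over $C(e)$, the equation $s(i,e(i))=0$ would give $\lambda\le0$.
- The matrix $(p_{ij}(\varphi(i)))$ is irreducible for every map $\varphi:S\to A$. Indeed, a nonempty $C(e)$ is closed under one of these matrices, so it equals $S$ and $T(e)=\infty$.

The first example shows that the hypotheses of Theorem 4.1 cannot simply be dropped.

**Example 4.1.** Let $\alpha>1$, $S=\{1,2\}$, $A=\{1\}$ and $\beta=(1,0)$, with

$$p_{12}(1)=p_{22}(1)=1,\qquad c(1,1)=0,\quad c(2,1)=1,\qquad r=0.$$

Every feasible pair has $J=\mathbb E\tau-1-\mathbb P(\tau\ge2)$. This is less than $\alpha-1$ if $\mathbb P(\tau\ge2)>0$, and it is $0<\alpha-1$ otherwise. For an integer $n\ge\alpha$, let $\tau=n$ with probability $(\alpha-1)/(n-1)$, and $\tau=1$ otherwise. Then $\mathbb E\tau=\alpha$ and

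$$J=(\alpha-1)\Big(1-\frac1{n-1}\Big)\longrightarrow\alpha-1\qquad(n\to\infty).$$

So the supremum is $\alpha-1$, and no pair attains it.

Thus Theorem 4.3 of [7] fails for this $\beta$. The gap is in the proof of Theorem 4.2 there, which applies Lemma 3.2 of that paper without checking that the expected stopping time is finite from every state. In our example, $x=(0,\alpha-1)$ and $\delta=(1,0)$ satisfy the constraints (4.5) of [7], but $x$ is not the running occupation measure of any pair. Solutions of this kind are called phantom solutions (cf. [4]).

**Example 4.2.** Consider the numerical example of [7], with the running costs subtracted, as in the objective function computed there. Here $A=\{1\}$, $\alpha=3$, $\beta$ is uniform on four states, and

$$(p_{ij}(1))=\begin{pmatrix}0.3&0.4&0.1&0.2\\0.4&0.1&0.2&0.3\\0.2&0.3&0.4&0.1\\0.3&0.3&0.1&0.3\end{pmatrix},\qquad\begin{aligned}c(\cdot,1)&=-(0.6,\,0.1,\,0.5,\,0.4),\\ r&=(4,3,2,2).\end{aligned}$$

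For $\lambda=1/15$ and $u=\frac1{15}(59,44,34,39)^{\top}$, the slacks are $s(\cdot,0)=(0,0,\frac13,\frac23)$ and $s(\cdot,1)=(\frac32,0,0,0)$. The neighbours $d=(0,0,1,1)$ and $e=(0,1,1,1)$ are therefore tight, and $T(d)=157/82<3<7/2=T(e)$. The mixture with $T=3$ stops in state $2$ with probability $129/574$. It is optimal, with value $\beta u+3\lambda=47/15$, which equals the value $611/195$ found in [7].

## References

[1] Altman E (1999) Constrained Markov Decision Processes. Chapman & Hall/CRC

[2] Bertsekas DP, Tsitsiklis JN (1991) An analysis of stochastic shortest path problems. Math. Oper. Res. 16:580–595

[3] Beutler FJ, Ross KW (1985) Optimal policies for controlled Markov chains with a constraint. J. Math. Anal. Appl. 112:236–252

[4] Dufour F, Prieto-Rumeau T (2023) Absorbing Markov decision processes. arXiv:2309.07059

[5] Feinberg EA, Rothblum UG (2012) Splitting randomized stationary policies in total-reward Markov decision processes. Math. Oper. Res. 37:129–153

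[6] Gass S, Saaty T (1955) The computational algorithm for the parametric objective function. Naval Res. Logist. Quart. 2:39–45

[7] Horiguchi M. Markov decision processes with a constrained stopping time: Mathematical programming formulation. RIMS Kôkyûroku, Kyoto University. (Our numbering and comments refer to this version. A journal version appeared as: Markov decision processes with a stopping time constraint. Math. Methods Oper. Res. 53 (2001) 279–295.)

[8] Horiguchi M, Kurano M, Yasuda M (2000) Markov decision processes with constrained stopping times. Proc. 39th IEEE Conference on Decision and Control

[9] Howard RA (1960) Dynamic Programming and Markov Processes. MIT Press

[10] Kallenberg LCM (1983) Linear Programming and Finite Markovian Control Problems. Mathematical Centre Tracts 148, Amsterdam

[11] Kennedy DP (1982) On a constrained optimal stopping problem. J. Appl. Probab. 19:631–641

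[12] Li Y, Ju P, Shroff NB (2024) How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557

[13] Luo J, Pappas N (2026) Computing the exact Pareto front in average-cost multi-objective Markov decision processes. arXiv:2604.02196

[14] Nachman DC (1980) Optimal stopping with a horizon constraint. Math. Oper. Res. 5:126–134

[15] Piunovskiy A, Zhang Y (2024) Extreme occupation measures in Markov decision processes with an absorbing state. SIAM J. Control Optim. 62:65–90

[16] Ross KW (1989) Randomized and past-dependent policies for Markov decision processes with multiple constraints. Oper. Res. 37:474–477

[17] Sennott LI (1991) Constrained discounted Markov decision chains. Probab. Engrg. Inform. Sci. 5:463–475
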